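# Limits of Dynamic Tiering in Federated Learning: The Exact Price of Nested Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Split federated learning lets slow clients hand part of a model to a server. Dynamic Tiering-based Federated Learning (DTFL) does so with a nested list of client-side models, called tiers, and trains the two sides in parallel. Its scheduler makes the best use of a given list, which leaves open how much round time the list itself costs. We answer this in DTFL's time model, for models given by arbitrary directed acyclic graphs.

Suppose that the clients share one per-layer cost profile up to scale, as DTFL assumes, and that the ratio of client cost to server cost varies by at most a factor $\Gamma$ across layers. Then a single nested list is within a factor
$$\rho(\Gamma)=\tfrac12\left(1+\sqrt{1+4\Gamma}\right)$$
of the best per-client partitions, for all processor speeds, bandwidths and dataset sizes. A two-branch model shows that no smaller factor is possible. For $\Gamma=1$ the factor is the golden ratio, which improves on the factor 2 given by parametric minimum cuts.

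If the tiers must be computed in polynomial time without knowing the clients' profiles, the best factor is exactly $1+\sqrt\Gamma$, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Finally, for sequential models with a common profile, and speeds and bandwidths in known ranges of ratio $H\ge2$, the worst-case number of tiers needed for a factor $1+\varepsilon\le 2$ is $\Theta(\varepsilon^{-1}\log H)$.

## 1 Introduction

Federated learning trains a shared model on data that stay with the clients (McMahan et al., 2017). A synchronous round lasts as long as its slowest participant. When the model is large, a few weak devices or slow links can therefore determine the training time.

Several methods shorten the round by moving work to the server. Split learning cuts the model in two (Gupta & Raskar, 2018; Thapa et al., 2022), and local losses let the two parts train simultaneously (Han et al., 2021). DTFL (Sajjadi Mohammadabadi et al., 2023) offers several cuts, each extending the previous one, and assigns a cut to every client in every round. Given exact time estimates, its scheduler minimizes the round time over these tiers. The tiers themselves are designed by hand. It is not known how good a nested list can be, whether a good one can be found efficiently, or how long it must be.

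In this paper, we answer these questions by comparing DTFL with a benchmark in which each client chooses its own partition of the model in every round.

- **Nesting.** With a common client profile and mismatch at most $\Gamma$, the benchmark beats well-designed nested tiers by at most $\rho(\Gamma)$. On some models it beats all nested tiers by a factor arbitrarily close to $\rho(\Gamma)$ (Theorem 1). The upper bound holds separately for client work, server work and communication, and for every nonnegative submodular communication cost.
- **Computation.** Tiers with factor $1+\sqrt\Gamma$ can be computed in polynomial time without profiling any client. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no such algorithm achieves a smaller constant, even with non-nested tiers (Theorem 2). At $\Gamma=1$, tiers with factor $1.618\ldots$ therefore always exist, while no constant below 2 is efficiently attainable under these hypotheses.
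- **Number of tiers.** For sequential models with a common profile and bounded heterogeneity, we determine the worst-case number of tiers up to a constant factor (Theorem 3).

All results concern the duration of a round. They say nothing about accuracy or the number of rounds, and they do not use DTFL's convergence theorem. Nesting costs time only when the model has parallel branches, as in multimodal networks. The ResNets in the DTFL experiments are sequences of modules, and Theorem 3 is the result relevant to them.

## 2 Background and Related Works

**Model Partitioning.** When client and server take turns, their times add, and the best partition of a model graph is a minimum cut (Stone, 1978; Li et al., 2025). Parallel execution replaces this sum by a maximum. Archer et al. (2024) prove that the resulting pipeline problem is NP-hard already for two stages. Without its memory term, their two-stage problem is our single-client problem with equal processors. Theorem 2 gives its exact approximation threshold, under a stronger hypothesis. Recent optimization work on split learning either fixes the cuts (Ganian et al., 2026) or chooses them along a given sequence of layers (Wei & Chen, 2026). We ask what is lost by committing to one sequence.

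**Nested Solutions.** The minimizers of a cut function plus a varying multiple of a nonnegative additive function can be chosen nested (Eisner & Severance, 1976; Stone, 1978; Gallo et al., 1989). The same structure underlies the scheduling decomposition of Sidney (1975). It makes nesting free for additive times when $\Gamma=1$, and a standard rounding argument gives a factor 2 for parallel times. We start from this classical chain. The new step is to insert one set between each pair of consecutive members so as to reach the optimal factor.

The closest sharp results that we know concern independent items. Epstein et al. (2012) order jobs so that the unfinished weight is always within a factor 4 of optimal. Disser et al. (2017) obtain the golden ratio for packing unit-density items into a knapsack of unknown capacity. Our lower-bound example uses golden-ratio weights in the same spirit. Our upper bound must also handle dependencies between layers, a non-monotone communication cost, and different costs on the two machines.

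## 3 Nested Tiering

### 3.1 Problem Statement

A model is a directed acyclic graph on a set $V$ of $n$ layers or modules. Some may be pinned to the client, such as the inputs, and some to the server. A *split* is a client-side set $S\subseteq V$ that respects the pins and contains the predecessors of all its members. The family $\mathcal L$ of splits, assumed nonempty, is closed under union and intersection.

Layer $j$ has server cost $v_j$, client cost $w_j$, parameter size $\pi_j$ and output size $o_j$, all nonnegative. Write $v(X)$ and $w(X)$ for sums over $X$, and $N^+(j)$ for the layers that read the output of $j$. A split $S$ has client work $w(S)$. Its server work and communication are
$$u(S)=v(V\setminus S),\qquad d(S)=\sum_{j\in S}\pi_j+\sum_{j\in S,\ N^+(j)\not\subseteq S}o_j .$$

Following Equation (5) and the tier profiling of DTFL, client $k$ needs time
$$T_k(S)=\max\{a_k\,w(S),\ b_k\,u(S)\}+c_k\,d(S). \tag{1}$$
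Here $a_k,b_k,c_k>0$ are its number of batches divided by its processor speed, the server speed and its bandwidth, respectively. We neglect the cost of the small auxiliary head.

A *tier family* is a set $\mathcal T\subseteq\mathcal L$. It is *nested* if it is totally ordered by inclusion. The round times of DTFL's scheduler and of the benchmark are
$$T(\mathcal T)=\max_k\min_{S\in\mathcal T}T_k(S),\qquad \mathrm{OPT}=T(\mathcal L).$$

We say that $w$ has *mismatch at most* $\Gamma\ge1$ if, for some $\kappa>0$,
$$\kappa v_j\le w_j\le\Gamma\kappa v_j\qquad\text{for all }j. \tag{2}$$
Costs proportional to operation counts have $\Gamma=1$. The mean timings in Table 2 of the DTFL paper give $\Gamma\approx1.26$ on the movable modules. Throughout, $\rho=\rho(\Gamma)$ is the positive root of $\rho(\rho-1)=\Gamma$.

### 3.2 A Model on Which Nesting Is Costly

Consider two parallel modules, each reading its own input and feeding a head on the server. The inputs and the head require no work, and all parameter sizes are zero. Let $Q\ge2\rho$.

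- Module 1 has $(w_1,v_1)=(\rho,1)$, input size $Q$ and output size $1$.
- Module 2 has $(w_2,v_2)=(1,\rho-1)$, input size $1$ and output size $Q$.

Condition (2) holds with $\kappa=1/(\rho-1)$. Client I has $(a,b,c)=(1,1,Q^{-2})$. Client II has the same processor, less data and a slower link, with $(a,b,c)=(1/Q,1/Q,1/2)$.

**Table 1.** The four splits of the two-branch model.

| Modules on the client | $w$ | $u$ | $d$ | Time of client I | Time of client II |
|---|---|---|---|---|---|
| none | $0$ | $\rho$ | $Q+1$ | $\ge\rho$ | $\ge Q/2$ |
| $\{1\}$ | $\rho$ | $\rho-1$ | $2$ | $\ge\rho$ | $1+\rho/Q$ |
| $\{2\}$ | $1$ | $1$ | $2Q$ | $1+2/Q$ | $\ge Q$ |
| $\{1,2\}$ | $\rho+1$ | $0$ | $Q+1$ | $\ge\rho+1$ | $\ge Q/2$ |

A nested family omits $\{1\}$ or $\{2\}$, so its round time is at least $\rho$. In contrast, $\mathrm{OPT}\to1$ as $Q\to\infty$. We show next that no model and no population of clients is worse than this one.

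### 3.3 Tier Construction

Plot every split at the point $(v(S),d(S))$, and take the lower convex envelope of these points. Its vertices can be represented by nested splits, which form the *envelope chain* (Lemma 1).

This chain alone can lose a factor 2 when $\Gamma=1$. For example, take two unit-cost layers in sequence, joined by a small tensor, with no other communication. The chain skips the balanced split.

Algorithm 1 repairs such gaps. It starts from the split of least communication and extends in both directions. The *mirrored instance* replaces each split by its complement, keeps its communication cost, and exchanges $w$ with $v$.

> **Algorithm 1. Construction of nested tiers**
>
> **Main()**
> 1. Let $Z$ be a split minimizing $d$.
> 2. Run Extend($Z$).
> 3. Run Extend($V\setminus Z$) in the mirrored instance, and complement the resulting sets.
> 4. Return all sets obtained in steps 2 and 3.
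>
> **Extend($Z$)**
> 1. Compute the envelope chain $Z=A_0\subset\dots\subset A_p$ to the right of $Z$.
> 2. Call $S$ *hard for gap $i$* if $u(A_{i-1})>\rho u(S)$ and at least one of $w(A_i)>\rho w(S)$ and $d(A_i)>\rho d(S)$ holds.
> 3. For each gap with a hard split, choose a hard split $B$ of least height above the line through the points of $A_{i-1}$ and $A_i$. Set $C_i=A_{i-1}\cup(B\cap A_i)$.
> 4. Return all $A_i$ and $C_i$.

The output is nested, so it has at most $n+1$ tiers. The running time is polynomial in the input size and the number of splits. In particular, it is polynomial for models covered by a bounded number of paths.

### 3.4 Round Time Analysis

We assume that **(A1)** times are given by (1); **(A2)** the layer costs of each client have mismatch at most $\Gamma$; and **(A3)** all clients have the same vector $w$, known when the tiers are designed. Assumption (A3) is the property on which DTFL's profiler relies.

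A split $C$ *$r$-covers* $S$ if
$$w(C)\le r\,w(S),\qquad u(C)\le r\,u(S),\qquad d(C)\le r\,d(S).$$
This implies $T_k(C)\le r\,T_k(S)$ for all $a_k,b_k,c_k$.

**Theorem 1 (Price of nested tiers).** *Assume (A1)–(A3), and let $\rho=\frac12(1+\sqrt{1+4\Gamma})$.*

***Upper bound:*** *For every model, every split is $\rho$-covered by a member of the nested family $\mathcal T$ returned by Algorithm 1. Hence $T(\mathcal T)\le\rho\,\mathrm{OPT}$ for every population of clients. The same holds for any nonempty family $\mathcal L\subseteq 2^V$ closed under union and intersection, and any nonnegative submodular $d$ on $\mathcal L$.*

***Lower bound:*** *For every $r<\rho$, there are a model and two clients such that every nested family has $T(\mathcal T)>r\,\mathrm{OPT}$.*

The family does not depend on $(a_k,b_k,c_k)$, so it remains valid as resources change between rounds. The proof is in Appendix A.

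The theorem also applies to scheduling. For precedence-constrained jobs on one machine, let $w=v$ be the processing times and let $d(S)$ be the weight of the jobs outside $S$. Extend $\mathcal T$ to a feasible order, and put $\varphi=\rho(1)$. For every $t$, the weight that this order leaves unfinished at time $\varphi t$ is at most $\varphi$ times the least weight that any schedule leaves unfinished at time $t$.

## 4 Tiering under Different Settings

### 4.1 Efficient Design without Client Profiles

We now drop (A3). Each client has its own vector $w$ satisfying (2). The designer sees only the model graph, its sizes and the server costs $v$, and must run in polynomial time.

The Small-Set Expansion Hypothesis (SSEH) of Raghavendra & Steurer (2010) is the following statement. For every $\zeta>0$ there is $\delta>0$ such that it is NP-hard to distinguish graphs having a set of volume $\delta$ and expansion at most $\zeta$ from graphs in which all sets of volume $\delta$ have expansion at least $1-\zeta$.

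**Theorem 2 (Price of efficient design).** *Assume (A1) and (A2).*

***Upper bound:*** *The full envelope chain $\mathcal T$ is computable in polynomial time. It satisfies $T(\mathcal T)\le(1+\sqrt\Gamma)\,\mathrm{OPT}$ for every population.*

***Lower bound:*** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and fix $\Gamma\ge1$ and $r<1+\sqrt\Gamma$. No polynomial-time designer always outputs a list of splits, nested or not, with $T(\mathcal T)\le r\,\mathrm{OPT}$ for every single-client population. For $\Gamma=1$, this holds even if the client is part of the input.*

The proof is in Appendix B. Since $\rho(\Gamma)>\frac12+\sqrt\Gamma$, giving up both client profiles and unlimited computation raises the worst-case factor by less than $\frac12$.

### 4.2 Impact of the Number of Tiers

The DTFL experiments report shorter training as tiers are added. To quantify this effect on round time, call the clients *$H$-heterogeneous* if $a_k/b_k\in[\alpha,H\alpha]$ and $c_k/b_k\in[\beta,H\beta]$ for known $\alpha,\beta>0$. A model is *sequential* if its splits are nested.

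**Theorem 3 (Number of tiers).** *Assume (A1)–(A3), and let $H\ge2$ and $0<\varepsilon\le1$.*

***Upper bound:*** *Every model has a nested family of $O(\varepsilon^{-1}\log H)$ tiers with $T(\mathcal T)\le(1+\varepsilon)\rho\,\mathrm{OPT}$ for all $H$-heterogeneous populations in the given ranges. For sequential models the factor is $1+\varepsilon$.*

***Lower bound:*** *For every $M\ge1$ and $r<(2+H^{1/M})/3$, there are a sequential model with $\Gamma=1$ and an $H$-heterogeneous population on which every family of $M$ tiers has $T(\mathcal T)>r\,\mathrm{OPT}$.*

Guaranteeing a factor $1+\varepsilon$ on sequential models thus requires $M\ge(\ln H)/(3\varepsilon)$. The upper bound uses the geometric rounding of Papadimitriou & Yannakakis (2000). The proof is in Appendix C.

## 5 Conclusion

We determined how much round time can be gained by replacing DTFL's nested tiers with unrestricted per-client splits. Under its time model and a common client profile, the worst-case gain over the best nested tiers is exactly $\frac12(1+\sqrt{1+4\Gamma})$. For polynomial-time design without client profiles, the threshold is $1+\sqrt\Gamma$, conditional on SSEH and $\mathrm P\ne\mathrm{NP}$. For $\Gamma>1$, differing client profiles and unlimited computation, our results place the optimal factor between these two values but do not determine it.

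# Appendix

## A Proof of Theorem 1

### A.1 Additional Definitions

A function $d$ on $\mathcal L$ is *submodular* if $d(X\cup Y)+d(X\cap Y)\le d(X)+d(Y)$. The communication cost of a model is submodular, because the coefficient of $o_j$ is
$$\mathbf 1[j\in S]-\mathbf 1[\{j\}\cup N^+(j)\subseteq S], \tag{3}$$
an additive function minus a supermodular one. The rest of this appendix uses only condition (2), closure of $\mathcal L$ under union and intersection, and nonnegativity and submodularity of $d$.

The *envelope* $h$ is the largest convex function on $[\min_{\mathcal L}v,\max_{\mathcal L}v]$ with $h(v(S))\le d(S)$ for all splits. It is piecewise linear, and its endpoints and breakpoints are attained by splits.

Put $\xi=\rho-1-1/\rho$. From $\rho(\rho-1)=\Gamma\ge1$ we obtain
$$\xi\ge0,\qquad \frac{\rho}{\rho+1}\le\rho-1,\qquad \Gamma+\frac1\rho-(\rho-1)\xi=\rho. \tag{4}$$

### A.2 Key Lemmas

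The first lemma is the classical nesting property discussed in Section 2.

**Lemma 1 (Envelope chain).** *Let $A_0$ be a split with $d(A_0)=h(v(A_0))$. Let $v(A_0)=x_0<\dots<x_p=\max_{\mathcal L}v$, where $x_1,\dots,x_{p-1}$ are all the breakpoints to the right of $x_0$. Let $\ell_i$ be the affine function that agrees with $h$ on $[x_{i-1},x_i]$, and put $e_i(S)=d(S)-\ell_i(v(S))$.*

*There are splits $A_0\subset\dots\subset A_p$ with $v(A_i)=x_i$ and $d(A_i)=h(x_i)$. Moreover, every split $S$ satisfies*
$$e_i(S)\ge0,\qquad e_i(S\cap A_i)\le e_i(S),\qquad e_i(S\cup A_{i-1})\le e_i(S).$$

*Proof.* Convexity gives $\ell_i\le h$, so $e_i\ge0$. The function $e_i$ is submodular. Hence, whenever $e_i(X)=0$, both $e_i(S\cap X)$ and $e_i(S\cup X)$ are at most $e_i(S)$.

Given $A_{i-1}$, choose a split $X$ at the point $(x_i,h(x_i))$ and set $A_i=A_{i-1}\cup X$. Then $e_i(A_i)=0$ and $v(A_i)\ge x_i$. Since $h>\ell_i$ to the right of $x_i$, we have $v(A_i)=x_i$. The inequalities follow from $e_i(A_{i-1})=e_i(A_i)=0$. ∎

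The second lemma shows that one additional tier handles an entire gap.

**Lemma 2 (One tier per gap).** *In Lemma 1, fix $i$ and write $A=A_{i-1}$, $A'=A_i$ and $e=e_i$. Suppose that $d(A)\le d(A')$. Call a split $S$ hard if $u(A)>\rho u(S)$ and at least one of the following holds:*
$$\text{(W)}\quad w(A')>\rho w(S),\qquad\qquad \text{(D)}\quad d(A')>\rho d(S).$$
*If $B$ minimizes $e$ among hard splits, then $C=A\cup(B\cap A')$ $\rho$-covers every hard split.*

*Proof.* **Step 1: the position of $C$ in the gap.** Put
$$B'=B\cap A',\qquad X=B'\setminus A,\qquad Y=A'\setminus B'.$$
The sets $X$ and $Y$ are disjoint, and their union contains $A'\setminus A$. We may therefore define
$$\theta=\frac{v(X)}{v(X)+v(Y)}\in[0,1].$$
Since $v(C)=v(A)+v(X)$ and $v(B')=v(A')-v(Y)$,
$$(1-\theta)v(C)+\theta v(B')=(1-\theta)v(A)+\theta v(A').$$
Applying the affine function $\ell_i$ to both sides yields
$$(1-\theta)\big(d(C)-d(A)\big)+\theta d(B')=\theta d(A')+(1-\theta)e(C)+\theta e(B'). \tag{5}$$

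Submodularity and $d\ge0$ give $d(C)-d(A)\le d(B')$. The left side of (5) thus lies between these two numbers. Lemma 1 gives $0\le e(C)\le e(B')\le e(B)$. As $\ell_i$ is nondecreasing, we also have $d(B')\le d(B)$. It follows that
$$d(C)\le d(A)+\theta d(A')+e(B),\qquad \theta d(A')\le d(B). \tag{6}$$

If $B$ satisfies (D), the second inequality in (6) gives $\theta<1/\rho$.

If $B$ satisfies (W), then $w(Y)=w(A')-w(B')>(\rho-1)w(B')\ge(\rho-1)w(X)$. By (2),
$$w(Y)v(X)\le\Gamma w(X)v(Y)\le\rho\,w(Y)v(Y).$$
Dividing by $w(Y)>0$ gives $\theta\le\rho/(\rho+1)$.

In both cases, (4) shows that $\theta\le\rho-1$.

**Step 2: communication.** Fix a hard split $S$, and put
$$y=\frac{v(S)-v(A)}{v(A')-v(A)}.$$
Then
$$u(S)=u(A)-y\big(u(A)-u(A')\big),\qquad d(S)=d(A)+y\big(d(A')-d(A)\big)+e(S). \tag{7}$$
Since $u(S)<u(A)/\rho$ and $u(A')\ge0$, the first equation gives $y>1-1/\rho$. The second equation then gives
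$$\rho d(S)\ge d(A)+(\rho-1)d(A')+e(S)\ge d(C),$$
where the last step uses (6), $\theta\le\rho-1$ and $e(S)\ge e(B)$.

**Step 3: work, when $S$ does not satisfy (W).** Because $B$ is hard, we always have
$$u(C)\le u(B')\le u(B)+u(A')<u(A)/\rho+u(A'). \tag{8}$$
Suppose that $S$ does not satisfy (W). Then $w(C)\le w(A')\le\rho w(S)$.

In this case $S$ satisfies (D). This forces $y<1/\rho$, since otherwise (7) would give $d(S)\ge d(A')/\rho$. Using (7), (8) and $\rho-1\ge1/\rho$, we get
$$\rho u(S)\ge(\rho-1)u(A)+u(A')\ge u(C).$$

**Step 4: work, when $S$ satisfies (W).** We have $v(S)>v(A)\ge0$ and $w(V\setminus S)\ge w(A')-w(S)>0$. By (2), both $w(S)$ and $u(S)$ are positive. Rescale $w$ and $v$ so that $w(S)=u(S)=1$. This does not affect hardness, covering or $\theta$. We must show that $u(C)\le\rho$ and $w(C)\le\rho$.

By (2), there are $s,t>0$ with $st=\Gamma$ such that $v\le sw$ and $w\le tv$ on every set. Splitting $V$ into $S$ and its complement gives
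$$\rho<u(A)\le v(V)\le1+s,\qquad \rho<w(A')\le w(V)\le1+t.$$
In particular, $s,t>\rho-1$, and
$$w(A)\le t\,v(A)<t(1+s-\rho),\qquad u(A')\le s\,w(V\setminus A')<s(1+t-\rho).$$
By (8) and (4),
$$u(C)\le\frac{1+s}{\rho}+s(1+t-\rho)=\Gamma+\frac1\rho-s\xi\le\rho .$$

It remains to bound $w(C)$. If $B$ satisfies (W), then $w(B)<w(A')/\rho$, and the same calculation gives
$$w(C)\le w(B)+w(A)\le\frac{1+t}{\rho}+t(1+s-\rho)=\Gamma+\frac1\rho-t\xi\le\rho .$$
If $B$ satisfies (D), then $\theta<1/\rho$, so $v(X)\le v(V)/\rho\le(1+s)/\rho$. Hence $u(C)=u(A)-v(X)>\rho-(1+s)/\rho$. Using $t=\Gamma/s$ and (4), we obtain
$$w(C)\le w(V)-\frac{u(C)}s\le1+\frac1\rho+\frac{\Gamma-\rho+1/\rho}{s}=1+\frac1\rho+\frac{(\rho-1)\xi}{s}\le1+\frac1\rho+\xi=\rho .\qquad∎$$

### A.3 Proof of the Bounds

**Upper bound.** Let $Z$ minimize $d$. The constant $d(Z)$ is a convex minorant of the plotted points, so $h$ attains its minimum $d(Z)$ at $v(Z)$. Lemma 1 therefore applies with $A_0=Z$, and $d(A_0)\le\dots\le d(A_p)$. Fix a split $S$.

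Suppose first that $u(Z)>\rho u(S)$. Since $u(A_p)\le u(S)$, there is an index $i\ge1$ with
$$u(A_i)\le\rho u(S)<u(A_{i-1}).$$
Either $A_i$ $\rho$-covers $S$, or $S$ is hard for gap $i$. In the latter case, $C_i$ $\rho$-covers $S$ by Lemma 2.

Suppose next that $w(Z)>\rho w(S)$. Mirroring preserves closure under union and intersection, submodularity, and the mismatch bound. It exchanges client work with server work. The preceding argument, applied to the mirrored instance, therefore produces a tier that $\rho$-covers $S$.

If neither inequality holds, then $Z$ itself $\rho$-covers $S$.

The first call to Extend returns a chain of supersets of $Z$, because $A_{i-1}\subseteq C_i\subseteq A_i$. After complementation, the second returns a chain of subsets of $Z$. Their union is nested. Covering each client's optimal split gives $T(\mathcal T)\le\rho\,\mathrm{OPT}$.

**Lower bound.** Take $Q$ sufficiently large in Section 3.2. ∎

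## B Proof of Theorem 2

Write $g=\sqrt\Gamma$.

### B.1 Upper Bound

Apply Lemma 1 with $A_0$ at the left endpoint of the envelope.

**Running time.** By (3), minimizing $d+\lambda v$ over splits is a minimum-weight closure problem. Indeed, for each $j$, add a node of weight $-o_j$ whose predecessors are $\{j\}\cup N^+(j)$. All remaining terms are additive, so one minimum cut solves the problem (Picard, 1976).

Large positive and negative values of $\lambda$ give the endpoints of the envelope. It has at most $n+1$ vertices by Lemma 1. Repeatedly querying the slope of a chord finds them with $O(n)$ minimizations (Eisner & Severance, 1976). Taking unions as in Lemma 1 then gives the chain.

**Covering.** Fix a split $S$ and any $w$ satisfying (2). Let $i$ be the least index with
$$u(A_i)\le(1+g)u(S)\qquad\text{and}\qquad d(A_i)\le(1+g)d(S).$$
Such an index exists. This is immediate if $p=0$. Otherwise, write $v(S)$ as a convex combination of two consecutive values $x_j$. The chain member whose coefficient is at least $\frac12$ satisfies both inequalities with factor $2\le1+g$.

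We claim that $v(A_i\setminus S)\le v(S)/g$. There are three cases.

- If $i=0$, then $v(A_0\setminus S)=0$, because $A_0$ minimizes $v$ and $A_0\cap S$ is a split.
- If $u(A_{i-1})>(1+g)u(S)$, then $v(S)=v(V)-u(S)>g\,u(S)\ge g\,v(A_i\setminus S)$.
- If $d(A_{i-1})>(1+g)d(S)$, then $\ell_i$ has a negative slope $-\lambda$. From $e_i(S)\ge0$ we get $\lambda v(S)\ge d(A_{i-1})-d(S)>g\,d(S)$. From $e_i(S\cap A_i)\ge0$ and submodularity we get
$$d(A_i)+\lambda v(A_i\setminus S)\le d(S\cap A_i)\le d(S)+d(A_i).$$
Thus $\lambda v(A_i\setminus S)\le d(S)<\lambda v(S)/g$.

This proves the claim. By (2),
$$w(A_i)\le w(S)+\Gamma\kappa\,v(S)/g\le(1+g)\,w(S).$$
Hence $A_i$ $(1+g)$-covers $S$.

### B.2 Lower Bound

Normalize the edge weights $\omega$ of an undirected graph so that its weighted degrees $\mu_i$ sum to one. Let $\operatorname{cut}(U)$ be the weight of the edges leaving $U$. We use the following published result.

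**Lemma 3 (Theorem 3.5 of Raghavendra et al., 2012, arXiv version).** *Assume SSEH. For all $q\in\mathbb N$ and $\eta,\gamma>0$, it is NP-hard to distinguish the following cases.*

- *Yes: there are $q$ disjoint sets $U$, each with $\mu(U)=1/q$ and $\operatorname{cut}(U)\le(\eta+o(\eta))/q$.*
- *No: every set $U$ has $\operatorname{cut}(U)\ge\Pr[G_1\ge\tau>G_2]-\gamma$. Here $G_1,G_2$ are standard Gaussians with correlation $1-\eta/2$, and $\Pr[G_1\ge\tau]=\mu(U)$.*

Fix $\delta\in(0,\frac12)$. If $\mu(U)\in[\delta,1-\delta]$, then $\tau$ is bounded in terms of $\delta$. Write $G_2=(1-\eta/2)G_1+\sqrt{\eta-\eta^2/4}\,N$, with $N$ an independent standard Gaussian. For small $\eta$, the event
$$\{\tau\le G_1\le\tau+\sqrt\eta,\ \ N\le-2\}$$
implies $G_2<\tau$ and has probability $\Omega_\delta(\sqrt\eta)$. Taking $\gamma=\eta$, we obtain a constant $c_\delta>0$ such that, for all small $\eta$, No instances satisfy
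$$\operatorname{cut}(U)\ge c_\delta\sqrt\eta\qquad\text{whenever }\mu(U)\in[\delta,1-\delta]. \tag{9}$$

**The model.** Given a graph, create three kinds of layers, with no pins and with zero parameter sizes.

- Each vertex $i$ gives a layer with server cost $\mu_i$ and output size $\mu_i$.
- Each non-loop edge $f$ and each endpoint $i$ of $f$ give a layer $(i,f)$. It reads $i$ and has cost zero and output size $\omega_f$.
- Each non-loop edge $f=\{i,j\}$ gives a layer that reads $(i,f)$ and $(j,f)$. Its cost and output size are zero.

Let $S$ be a split whose vertex layers form the set $U$. Then $v(S)=\mu(U)$. We also have $d(S)\ge\operatorname{cut}(U)$. To see this, let $f$ leave $U$ at $i$, so that the layer $f$ is on the server. If $(i,f)\in S$, its output of size $\omega_f$ is sent. Otherwise the output of $i$ is sent, and its size $\mu_i$ pays for all edges at $i$.

Equality holds for the split $S_U$ that consists of $U$, all layers $(i,f)$ with $i\in U$, and all edges inside $U$.

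**The parameters.** We may assume $r\ge1$. Choose $r'$ with $r<r'<1+g$. Choose a rational $x\in(0,1)$ near $g/(1+g)$ and a small rational $\delta>0$ such that
$$\frac{1-\delta}{1-x}>r',\qquad 1+\frac{\Gamma(1-x-\delta)}{x}>r'. \tag{10}$$
This is possible because both expressions equal $1+g$ at $x=g/(1+g)$ and $\delta=0$. Let $q$ be the denominator of $x$. Take $\eta$ small enough that (9) holds, that $\eta+o(\eta)\le2\eta$, and that
$$r(1+2\eta^{1/4})\le r',\qquad r'\eta^{3/4}<c_\delta\sqrt\eta .$$
We may take $r'$ and $\eta^{1/4}$ rational.

**The reduction.** Run the supposed designer on the model. Accept if its list contains a split with
$$v(S)\in[\delta,1-\delta]\qquad\text{and}\qquad d(S)\le r'\eta^{3/4}. \tag{11}$$
In a No instance, no such split exists, by (9).

In a Yes instance, let $U$ be the union of $xq$ of the given sets. Then $\mu(U)=x$ and $\operatorname{cut}(U)\le2\eta$. Consider the client with $w=v$ on $U$, $w=\Gamma v$ elsewhere, and
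$$(a,b,c)=\left(\frac1x,\ \frac1{1-x},\ \eta^{-3/4}\right).$$
Its time on $S_U$ is at most $1+2\eta^{1/4}$. The list therefore contains a split $S$ on which its time is at most $r'$. The first inequality in (10) excludes $v(S)<\delta$. The second excludes $v(S)>1-\delta$, since in that case $w(S)\ge x+\Gamma(1-x-\delta)$. Finally, $c\,d(S)\le r'$. Thus (11) holds and we accept.

The designer would therefore decide the problem of Lemma 3 in polynomial time. When $\Gamma=1$, we can take $x=\frac12$. The client then has $w=v$ and $a=b$. It does not depend on $U$, so it can be supplied as input. ∎

## C Proof of Theorem 3

**Upper bound.** We thin an arbitrary nested family while losing a factor at most $1+\varepsilon$. Applying this to the family of Theorem 1, or to $\mathcal L$ when the model is sequential, proves the claim.

Divide each client's time by $b_k$, so that $b=1$. Let $\tau$ be the best time in the family for the coefficients $(\alpha,1,\beta)$. If $\tau=0$, one tier suffices. Otherwise, each client's best time lies in $[\tau,H\tau]$. We may therefore delete every tier with $\alpha w(C)>H\tau$ or $u(C)>H\tau$.

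Put $\sigma=\varepsilon/2$, and label each remaining tier by the pair
$$\Big(\big\lfloor\log_{1+\sigma}(1+H\alpha w(C)/\tau)\big\rfloor,\ \ \big\lfloor\log_{1+\sigma}(1+u(C)/\tau)\big\rfloor\Big).$$
Both coordinates lie in $[0,\log_{1+\sigma}(1+H^2)]$ and are monotone along the chain. Hence only $O(\varepsilon^{-1}\log H)$ labels occur. For each label, keep one tier of least communication.

Suppose that $C'$ replaces $C$. Then $d(C')\le d(C)$. Since $a\le H\alpha$, we also have
$$a\,w(C')\le(1+\sigma)\,a\,w(C)+\sigma\tau,\qquad u(C')\le(1+\sigma)\,u(C)+\sigma\tau .$$
It follows that $T_k(C')\le(1+\sigma)T_k(C)+\sigma\tau\le(1+\varepsilon)T_k(C)$.

**Lower bound.** Put $z=H^{1/M}$. Take a path of layers $0,\dots,M+1$, with $w=v$ and zero parameter sizes. Pin the first layer to the client and the last to the server. The splits are then the prefixes $S_0,\dots,S_M$.

Choose costs and output sizes so that $v(S_i)=z^i$ and $d(S_i)=z^{-i}$, and give the last layer cost $\Lambda$. For $k=0,\dots,M$, let
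$$(a_k,b_k,c_k)=\big(z^{-k},\ 1/\Lambda,\ z^k/2\big).$$
These clients are $H$-heterogeneous, and $1\le b_ku(S_i)\le1+H/\Lambda$. Therefore
$$\mathrm{OPT}\le\max_kT_k(S_k)\le\frac32+\frac H\Lambda .$$

If $i<k$, then $T_k(S_i)\ge1+z/2$. If $i>k$, put $y=z^{i-k}\ge z$. Then
$$T_k(S_i)\ge y+\frac1{2y}\ge1+\frac y2\ge1+\frac z2 .$$
Any $M$ tiers omit some $S_k$, so their round time is at least $1+z/2$. As $\Lambda\to\infty$, the resulting lower bound on the ratio tends to $(2+z)/3$. ∎
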